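# Beyond the Target Margin: A Sharp Universal Reward Law for Tri-level Robust Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tri-level robust preference optimization (TPO) adds a one-sided margin penalty of weight $\rho$ to the DPO loss. For a single comparison, the optimal margin is then $\log((1-\rho)/\rho)$. A policy, however, must fit many overlapping comparisons with one reward function. We determine how large its margins can become. For unrestricted policies and independently sampled pairs, the law of the optimal reward decreases in convex order as $\rho$ grows. It is always dominated by one universal law, whose density is the principal eigenfunction of the logistic kernel on an interval. The length of this interval, $L(\rho)=\pi^2/\sqrt{12\rho}+O(1)$, is the exact supremum of the margin, and every deterministic ranking of diffuse responses approaches it. With heterogeneous groups the exact supremum is $\sum_gL(\rho_g)$, while prompt perturbations destroy every uniform bound. Training on the best and worst of $K$ candidates changes the order to $\Theta_K(\rho^{-1/K})$. We also obtain a sharp bound on the spread of Bradley–Terry maximum likelihood ratings.

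## 1 Introduction

Direct Preference Optimization (DPO) (Rafailov et al., 2023) fits a policy by logistic regression on differences of implicit rewards. When preferences are deterministic, these differences diverge (Azar et al., 2024). Jian and Yang (2026) propose TPO, which guards against group, prompt and preference shifts. Their preference-level adversary turns the logistic loss of a margin $M$ into
$$\ell_\rho(M)=\log(1+e^{-M})+\rho[M]_+ .$$
They show that $\ell_\rho$ is minimized at $M^\star(\rho)=\log((1-\rho)/\rho)$. They interpret this as saying that margins stay bounded and that a larger radius gives a more conservative solution.

That calculation treats one margin as a free variable, but training couples margins in three ways. **First**, each response is compared with many others, and margins add along chains of comparisons. **Second**, groups that see different responses share one policy. **Third**, the prompt adversary moves comparisons between prompts. We therefore ask: *does the radius bound the margins of the optimal policy, independently of the number of responses, and what is the bound?*

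Table 1 summarizes the answer. Our contributions are as follows:

- **An exact extremal law.** For independent pairs and arbitrary, possibly cyclic, preferences, the optimal reward law is monotone in $\rho$ and is dominated by an explicit law in convex order. This gives the exact worst-case margin at every radius. It is exponentially larger than $M^\star(\rho)$ as $\rho\to0$.
- **The effect of the other levels and of pair selection.** Worst-case margins add exactly across groups, and the prompt adversary makes them unbounded. Best-versus-worst selection from $K$ candidates, as used in the TPO experiments, has tight order $\rho^{-1/K}$.
- **A sharp Bradley–Terry bound.** For ratings on dense expanders whose scores have slack $\delta$ on every cut, we improve the bound $O(\delta^{-1}\log^2(1/\delta))$ of Isaev et al. (2020) to $O(\delta^{-1/2})$ as $\delta\to0$. On complete graphs our bound is best possible for every $\delta$.

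**Table 1:** Supremum of the optimal margin over all instances. The prompt adversary is active only in the row that names it.

| Setting | Worst-case margin | Result |
|---|---|---|
| One comparison | $\log((1-\rho)/\rho)$ | Jian and Yang (2026) |
| Independent pairs | $L(\rho)\sim\pi^2/\sqrt{12\rho}$ | Theorems 1 and 2 |
| Independent pairs within each group | $\sum_gL(\rho_g)$ | Theorem 3 |
| Independent pairs and a prompt adversary | $\infty$ | Proposition 2 |
| Best and worst of $K$ candidates | $\Theta_K(\rho^{-1/K})$ | Theorem 4 |

## 2 Preliminaries

**Notation.** Let $\sigma(t)=1/(1+e^{-t})$ and $\varphi(t)=\log(1+e^{-t})$. All preference radii lie in $(0,1/2)$. The loss $\ell_\rho(t)=\varphi(t)+\rho[t]_+$ is strictly convex, $1$-Lipschitz, and at least $\rho|t|$. The response set $\mathcal Y$ is finite but arbitrarily large. For $r:\mathcal Y\to\mathbb R$, the largest margin is $\operatorname{osc}r=\max r-\min r$. An *upper level set* of $r$ is a nonempty proper subset of the form $\{r>t\}$.

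**Preference-level objective.** Fix a prompt and a reference policy with full support. A policy $\pi$ has implicit reward $r=\beta\log(\pi/\pi_{\rm ref})$. We allow all policies, so $r$ is arbitrary up to an additive constant. If $(Y^+,Y^-)$ are the chosen and rejected responses, the population objective is
$$\mathcal R_\rho(r)=\mathbb E\,\ell_\rho\big(r(Y^+)-r(Y^-)\big).\tag{1}$$
When the comparison graph is connected, the minimizer exists and is unique up to a constant.

**Convex order.** For bounded mean-zero random variables, $R_0\preceq R_1$ means that $\mathbb E\psi(R_0)\le\mathbb E\psi(R_1)$ for all convex $\psi$. Equivalently, their quantile functions satisfy $\int_u^1Q_0\le\int_u^1Q_1$ for all $u\in[0,1]$ (Shaked and Shanthikumar, 2007, Section 3.A). In that case, any closed interval containing the support of $R_1$ contains that of $R_0$.

## 3 Universal Margin Guarantees

### 3.1 The Extremal Reward Law

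Let $\mathcal T_L$ be the operator on $L^2[-L/2,L/2]$ given by
$$(\mathcal T_Lf)(x)=\int_{-L/2}^{L/2}\sigma'(x-y)f(y)\,dy,$$
and let $\lambda(L)$ be its largest eigenvalue.

**Definition 1 (Extremal reward law).** Let $L(\rho)$ solve $\lambda(L)=1-2\rho$. Let $f_\rho$ be the corresponding positive eigenfunction with integral one, and let $R_\rho$ have density $f_\rho$.

**Proposition 1 (Size and shape).** *The length $L(\rho)$ exists and is unique, $f_\rho$ is even, and*
$$\pi^2\sqrt{\frac{1-2\rho}{12\rho}}-4\;\le\;L(\rho)\;\le\;\frac{\pi^2}{\sqrt{12\rho}}.\tag{2}$$
*As $\rho\to0$, the law of $R_\rho/L(\rho)$ converges weakly to the law with density $\frac\pi2\cos(\pi x)$ on $[-\frac12,\frac12]$.* The proof is in Appendix A.1.

### 3.2 Sharp Bounds for Independent Pairs

**Assumption 1 (Independent pairs).** Two responses are drawn independently from a law $\mu$ with full support on $\mathcal Y$. Response $y$ is preferred to $y'$ with probability $p(y,y')=1-p(y',y)$.

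We impose no model or transitivity condition on $p$. Let $Y\sim\mu$, and let $r_\rho$ be the minimizer of (1) with $\mathbb Er_\rho(Y)=0$.

**Theorem 1 (Monotonicity and domination).** *Under Assumption 1, for all $0<\rho\le\rho'<1/2$,*
$$r_{\rho'}(Y)\preceq r_\rho(Y)\preceq R_\rho .$$
*In particular, $\operatorname{osc}r_\rho$ is nonincreasing in $\rho$ and is at most $L(\rho)$.* The proof is in Appendix A.2.

**Theorem 2 (Every ranking is asymptotically extremal).** *Under Assumption 1, suppose that preferences follow a fixed strict ranking of $\mathcal Y$. Then the quadratic Wasserstein distance satisfies*
$$\mathcal W_2^2\big(r_\rho(Y),R_\rho\big)\le\frac{2L(\rho)}{\sigma'(L(\rho))}\max_y\mu(y).$$
*Hence, for fixed $\rho$, $\operatorname{osc}r_\rho\to L(\rho)$ along every sequence of such instances with $\max_y\mu(y)\to0$.* The proof is in Appendix A.3.

**Remark 1.** The gap between the single-pair target and the true bound is already large at radii in the search range of Jian and Yang (2026):

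| $\rho$ | $0.1$ | $0.01$ | $0.001$ |
|---|---|---|---|
| $M^\star(\rho)$ | $2.2$ | $4.6$ | $6.9$ |
| Interval containing $L(\rho)$, by (2) | $[4.0,\,9.1]$ | $[24.2,\,28.5]$ | $[86.0,\,90.1]$ |

To guarantee margins of at most a large number $B$, the required radius is asymptotic to $\pi^4/(12B^2)$, whereas the single-pair formula suggests $e^{-B}$. Large margins are also typical. Under the extremal law, the cosine limit shows that the mean absolute margin is asymptotic to $L(\rho)/4$.

**Remark 2.** If $\mu=\pi_{\rm ref}$, the optimal policy satisfies $\mathrm{KL}(\pi_{\rm ref}\|\pi_\rho)=\log\mathbb Ee^{r_\rho(Y)/\beta}$. By Theorems 1 and 2, this divergence is nonincreasing in $\rho$, and its exact supremum over instances is $\log\mathbb Ee^{R_\rho/\beta}$. In this sense a larger radius does give a more conservative policy.

The argument extends to other comparison graphs and to ordinary maximum likelihood. Write $\partial A$ for the set of edges leaving a vertex set $A$.

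**Corollary 1 (Comparison graphs and Bradley–Terry ratings).** *Let $G$ be a connected simple graph on $n$ responses, and let $a=\min_A|\partial A|/(|A||A^c|)$ over nonempty proper subsets. Suppose that either*

*(a) $r$ minimizes (1), the compared pair is a uniformly random edge, and preferences are arbitrary; or*

*(b) $r$ solves the Bradley–Terry likelihood equations $\sum_{k\sim j}(2\sigma(r_j-r_k)-1)=b_j$, where $|\sum_{j\in A}b_j|\le(1-2\rho)|\partial A|$ for all $A$.*

*Then $\operatorname{osc}r\le L(a\rho)$. Over complete graphs, the supremum of $\operatorname{osc}r$ equals $L(\rho)$ in both cases.* The proof is in Appendix A.4.

## 4 Groups, Prompts and Pair Selection

### 4.1 The Remaining Robustness Levels

**Group-level robustness.** Consider finitely many training prompts. At prompt $x$, group $g\in[m]$ satisfies Assumption 1 with its own $\mu_{g,x}$ and $p_{g,x}$. Let $\mathcal R_{g,x}$ be its risk (1) at radius $\rho_g$. With prompt radius zero, the TPO objective is
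$$\max_{\boldsymbol\omega\in\mathcal U^\omega}\sum_{g=1}^m\omega_g\sum_xP_g^X(x)\,\mathcal R_{g,x}\big(r(x,\cdot)\big).\tag{3}$$
Here $\mathcal U^\omega$ is any compact convex subset of the simplex that contains the training proportions $\boldsymbol\alpha>0$. Call it *positive* if all its elements have positive entries.

**Theorem 3 (Margins add across groups).** *Some minimizer of (3) satisfies*
$$\operatorname{osc}r(x,\cdot)\le\sum_{g=1}^mL(\rho_g)$$
*at every training prompt. At prompts where $\mu_{g,x}$ does not depend on $g$, the bound improves to $\max_gL(\rho_g)$. If $\mathcal U^\omega$ is positive, the minimizer is unique up to a constant for each prompt, and the displayed bound is best possible.* The proof is in Appendix A.5.

The bound does not depend on the group radius. The increase comes from differences between the groups' response laws.

**Prompt-level robustness.** For one group, let $r(\boldsymbol h,y)$ be an arbitrary function of the prompt embedding and the response. Up to a constant, the fixed-penalty TPO objective is
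$$\mathbb E\sup_{\boldsymbol\delta}\Big\{\ell_\rho\big(r(H+\boldsymbol\delta,Y^+)-r(H+\boldsymbol\delta,Y^-)\big)-\frac\gamma2\|\boldsymbol\delta\|_2^2\Big\}.\tag{4}$$
Let $M=r(H,Y^+)-r(H,Y^-)$ be the margin at the unperturbed prompt.

**Proposition 2 (The prompt adversary removes the bound).** *Every $r$ whose value in (4) is at most that of the reference policy has $\mathbb E|M|\le(\log2)/\rho$. Conversely, let $\rho<1/4$ and $\gamma>0$, and let $k\ge1/\rho$ be an integer. There are an instance and an $\varepsilon>0$ such that every $\varepsilon$-minimizer of (4) satisfies*
$$\Pr(M\ge k)>0\qquad\text{and}\qquad\mathbb E|M|\ge\frac1{16\rho}.$$
*In this instance, each prompt draws independent pairs from just two responses.* The proof is in Appendix A.6.

Without the prompt adversary, every nonzero training margin in this instance would equal $M^\star(\rho)$.

### 4.2 Best-versus-Worst Pairs

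Preference data are often built by sampling several candidates and keeping the best and the worst (Meng et al., 2024). The Emotion benchmark of Jian and Yang (2026) uses eight candidates.

**Assumption 2 (Best and worst of $K$).** We draw $K\ge2$ candidates independently from a law $\mu$ with full support. Independently, we draw a strict ranking of $\mathcal Y$ from an arbitrary population. Then $Y^+$ and $Y^-$ are the best and worst candidates under that ranking.

**Theorem 4 (The number of candidates sets the exponent).** *There are constants $c_K,C_K>0$ such that, for all $\rho\le1/4$, the minimizer of (1) under Assumption 2 satisfies*
$$\operatorname{osc}r\le C_K\rho^{-1/K}.$$
*For a single ranking and uniform $\mu$ on $\lceil\rho^{-1/K}\rceil$ responses, $\operatorname{osc}r\ge c_K\rho^{-1/K}-1$.* The proof is in Appendix A.7.

**Remark 3.** Pairs with nearly equal rewards are the ones that push the rewards apart. Under best-versus-worst selection, such a pair requires either that all $K$ candidates have similar rewards or that the reward misorders some of them. The proof shows that the first event is rare and that the second produces a larger opposing force.

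## 5 Related Work

**Robust Preference Optimization.** Finite targets for a single comparison appear in IPO (Azar et al., 2024), label-smoothed DPO (Mitchell, 2023) and TPO (Jian and Yang, 2026). The closest work on many responses is the reward collapse analysis of Song et al. (2023). They constrain rewards to $[0,1]$, use an increasing utility and a fixed ranking, and prove convergence to a prompt-independent law. Theorem 2 is a result of this kind, and its proof uses strong convexity as theirs does. In our setting the range is itself unknown. We solve for it and for the limiting law, and show that this law is extremal over all preferences and sampling laws. Pukdee et al. (2026) derive unpenalized Bradley–Terry targets for variants of best-of-$N$ data and show that their margins grow linearly in $N$. Theorem 4 concerns the dependence on the penalty, for arbitrary populations of rankings.

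**Paired Comparisons and Comparison Principles.** Majorization has a long history in paired comparisons (Joe, 1988; Aldous and Kolesnik, 2018). The closest quantitative bound we know is Lemma 8 of Isaev et al. (2020). Under the hypotheses of Corollary 1(b), with $\delta=2\rho$, $n\ge10$, maximum degree $\Delta$ and Cheeger constant $h(G)$, it gives
$$\operatorname{osc}r\le\frac{35\Delta}{\delta h(G)}\log\frac n{\delta h(G)}\log\frac1\delta .$$
Since $a\ge h(G)/n$, Corollary 1 gives $\pi^2\sqrt{n/(6\delta h(G))}$. This is stronger for dense expanders and small $\delta$, while their bound can be stronger for sparse graphs or $\delta$ near one.

Our comparison lemma examines the maximum of an integrated difference of quantile functions. This device comes from symmetrization for nonlocal equations (see Ferone and Volzone, 2021). The monotonicity of weights that it uses also underlies spectral seriation (Atkins et al., 1998). Leading eigenvalue asymptotics for truncated convolution operators are classical (Widom, 1961), and we prove Proposition 1 directly to obtain explicit bounds.

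## 6 Conclusion

For independent pairs, the margin penalty of TPO bounds all margins, however many responses there are and whatever the preferences. The exact bound solves an eigenvalue problem and has order $\rho^{-1/2}$. It adds across heterogeneous groups, changes exponent with the pair selection rule, and disappears under prompt perturbations. The protection offered by a given radius therefore depends on how comparisons are collected and on which other levels are active.

## A Proofs

### A.1 Proof of Proposition 1

Let $Z$ have the logistic density $\sigma'$. Then $\mathbb EZ^2=\pi^2/3$ and $\mathbb Ee^{itZ}=\pi t/\sinh(\pi t)>0$. Thus $\mathcal T_L$ is compact and positive semidefinite, with a continuous, strictly positive kernel. By Jentzsch's theorem, its largest eigenvalue is simple and has a continuous, strictly positive eigenfunction. Simplicity makes this eigenfunction even.

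**Existence and upper bound.** Rescaling to a fixed interval shows that $\lambda$ is continuous. It is strictly increasing, because the zero extension of a principal eigenfunction cannot maximize the Rayleigh quotient on a longer interval. Also $\lambda(L)\le L/4$.

Let $\chi(x)=\cos(\pi x/L)$ on $[-L/2,L/2]$, extended by zero. Then
$$\langle\chi,\mathcal T_L\chi\rangle=\|\chi\|_2^2-\tfrac12\mathbb E\|\chi(\cdot+Z)-\chi\|_2^2\ge\|\chi\|_2^2-\frac{\pi^2}6\|\chi'\|_2^2 .$$
Hence $\lambda(L)\ge1-\pi^4/(6L^2)$. This proves existence, uniqueness and the upper bound in (2).

**Lower bound.** Choose $t>0$ with $\pi t/\sinh(\pi t)=1-2\rho$. Since $\sinh x\ge x+x^3/6$, we have $\pi/t\ge\pi^2\sqrt{(1-2\rho)/(12\rho)}$. Put $L'=\pi/t-4$. We may assume $L'>0$, so that $2t<\pi/2$.

On the whole line, $\chi(x)=\cos(tx)$ satisfies $\sigma'*\chi=(1-2\rho)\chi$. For $|x|\le L'/2$, put $d=L'/2-x\ge0$. The part of this convolution coming from $y>L'/2$ is
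$$\int_0^\infty\sigma'(z+d)\sin(t(2-z))\,dz\ge te^{-d}\Big(\frac{1+e^{-2}}{2\pi}-e^{-2}\Big)>0 .$$
Here we used $e^{-z}/4\le\sigma'(z)\le e^{-z}$ for $z\ge0$. We bounded the sine below by $2t(2-z)/\pi$ for $z\le2$, and by $-t(z-2)$ for $z>2$. The part from $y<-L'/2$ is positive by symmetry. Therefore $\mathcal T_{L'}\chi\le(1-2\rho)\chi$ on $[-L'/2,L'/2]$, where $\chi>0$. Pairing with the positive eigenfunction gives $\lambda(L')\le1-2\rho$, so $L(\rho)\ge L'$.

**Limit shape.** Write $L=L(\rho)$. Up to a scalar, $f_\rho$ is the limit of $\lambda(L)^{-n}\mathcal T_L^n\mathbf 1$. Convolution with $\sigma'$ and symmetric truncation both preserve symmetric unimodality, so $f_\rho$ is nonincreasing in $|x|$. Hence $\Pr(|R_\rho|>(1-\varepsilon)L/2)\le\varepsilon$, and no weak limit of $R_\rho/L$ has mass at $\pm1/2$.

For smooth $\psi$ compactly supported in $(-\frac12,\frac12)$, the eigenvalue equation gives $\mathbb E\psi((R_\rho+Z)/L)=(1-2\rho)\mathbb E\psi(R_\rho/L)$. By Taylor expansion,
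$$\frac{\pi^2}{6L^2}\mathbb E\psi''(R_\rho/L)+O(L^{-3})=-2\rho\,\mathbb E\psi(R_\rho/L).$$
By (2), $12\rho L^2\to\pi^4$. Every weak limit $\nu$ therefore solves $\nu''=-\pi^2\nu$ on $(-\frac12,\frac12)$ in the sense of distributions. The only even solution with mass one is $\frac\pi2\cos(\pi x)$. ∎

### A.2 Proof of Theorem 1

**Lemma 1 (Cut conditions).** *Let $P$ be any law of $(Y^+,Y^-)$, and let $r$ minimize (1). For every $A\subseteq\mathcal Y$,*
$$\sum_{y\in A,\,y'\notin A}\big(P(y,y')+P(y',y)\big)\,\sigma\big(r(y)-r(y')\big)\ge(1-\rho)P(A\times A^c).$$
*Equality holds if $A$ is an upper level set of $r$.*

*Proof.* For $a,b\ge0$, the right derivative of $t\mapsto a\ell_\rho(t)+b\ell_\rho(-t)$ is
$$(a+b)\sigma(t)-a+\rho a\mathbf 1[t\ge0]-\rho b\mathbf 1[t<0]\le(a+b)\sigma(t)-(1-\rho)a .$$
The right derivative of $\varepsilon\mapsto\mathcal R_\rho(r+\varepsilon\mathbf 1_A)$ at zero is nonnegative, which gives the inequality. For an upper level set, every crossing pair has $t>0$. The two-sided derivative then exists and vanishes, and the displayed bound is an equality. ∎

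For a reward $r$ and a bounded nondecreasing function $Q$ on $(0,1)$, define
$$W_r(A)=\sum_{y\in A,\,y'\notin A}\mu(y)\mu(y')\sigma(r(y)-r(y')),\qquad W_Q(u)=\int_u^1\!\!\int_0^u\sigma(Q(w)-Q(v))\,dv\,dw .$$
Let $s_Q(w)=\int_0^1\sigma(Q(w)-Q(v))\,dv$, which is nondecreasing. Since $\sigma(t)+\sigma(-t)=1$,
$$W_Q(u)=\int_u^1s_Q(w)\,dw-\tfrac12(1-u)^2.\tag{5}$$
Likewise, $W_r(A)=\sum_{y\in A}\mu(y)\mathbb E\sigma(r(y)-r(Y))-\frac12\mu(A)^2$. Among sets of a given mass, the sum is largest when the set collects the largest rewards. So, if $Q$ is the quantile function of $r(Y)$,
$$W_r(A)\le W_Q(1-\mu(A)),\quad\text{with equality for upper level sets.}\tag{6}$$

**Lemma 2 (Comparison principle).** *Let $Q_0,Q_1$ be bounded nondecreasing functions on $(0,1)$ with integral zero, and let $Q_0$ take finitely many values. If $W_{Q_0}(u)\le W_{Q_1}(u)$ at every jump $u$ of $Q_0$, then $\int_u^1Q_0\le\int_u^1Q_1$ for all $u$.*

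*Proof.* Put $D=Q_0-Q_1$ and $\Phi(u)=\int_u^1D$, so $\Phi(0)=\Phi(1)=0$. Suppose $\max\Phi>0$. On each interval where $Q_0$ is constant, $\Phi'=Q_1-Q_0$ is nondecreasing, so $\Phi$ is convex there. The maximum is therefore attained at a jump $u$ of $Q_0$. For all $v<u<w$,
$$\int_u^wD=\Phi(u)-\Phi(w)\ge0,\qquad\int_v^u(-D)=\Phi(u)-\Phi(v)\ge0.\tag{7}$$

Let $Q_t=(1-t)Q_0+tQ_1$ and $c(v,w)=\int_0^1\sigma'(Q_t(w)-Q_t(v))\,dt$. Then
$$W_{Q_0}(u)-W_{Q_1}(u)=\int_u^1\!\!\int_0^uc(v,w)\big(D(w)-D(v)\big)\,dv\,dw .$$
Each $Q_t$ is nondecreasing, and $\sigma'$ decreases on $[0,\infty)$. Thus, on $v<u<w$, the weight $c$ is nonincreasing in $w$, nondecreasing in $v$, and at least some $c_0>0$.

Fix $v<u$. Each set $\{w>u:c(v,w)>\tau\}$ is empty or an interval with left endpoint $u$, and it is all of $(u,1)$ when $\tau<c_0$. Integrating (7) over $\tau>0$ gives
$$\int_u^1c(v,w)D(w)\,dw\ge c_0\Phi(u).$$
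In the same way, $\int_0^uc(v,w)(-D(v))\,dv\ge c_0\Phi(u)$ for each $w>u$. Hence $W_{Q_0}(u)-W_{Q_1}(u)\ge c_0\Phi(u)>0$, a contradiction. ∎

**Lemma 3 (Cut criterion).** *Suppose $W_r(A)\le(1-\rho)\mu(A)\mu(A^c)$ for every upper level set $A$ of $r$. Then $r(Y)-\mathbb Er(Y)\preceq R_\rho$, and $\operatorname{osc}r\le L(\rho)$.*

*Proof.* Let $F_\rho$ and $Q_\rho$ be the distribution and quantile functions of $R_\rho$. Integrating the eigenvalue equation from $0$ to $x$ and using symmetry gives
$$\mathbb E\sigma(x-R_\rho)-\tfrac12=(1-2\rho)\big(F_\rho(x)-\tfrac12\big),\qquad|x|\le L(\rho)/2 .$$
Equivalently,
$$s_{Q_\rho}(w)=\rho+(1-2\rho)w.\tag{8}$$
By (5), $W_{Q_\rho}(u)=(1-\rho)u(1-u)$. The jumps of the quantile function of $r(Y)$ are the points $1-\mu(A)$, for upper level sets $A$. The claim follows from (6) and Lemma 2. ∎

*Proof of Theorem 1.* Put $V(A)=\sum_{y\in A,y'\notin A}\mu(y)\mu(y')p(y,y')$, so that $0\le V(A)\le\mu(A)\mu(A^c)$. Lemma 1 states that $W_{r_\rho}(A)\ge(1-\rho)V(A)$, with equality on upper level sets of $r_\rho$. Lemma 3 then gives $r_\rho(Y)\preceq R_\rho$.

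Now let $Q_0$ and $Q_1$ be the quantile functions of $r_{\rho'}(Y)$ and $r_\rho(Y)$. For an upper level set $A$ of $r_{\rho'}$ and $u=1-\mu(A)$,
$$W_{Q_0}(u)=(1-\rho')V(A)\le(1-\rho)V(A)\le W_{r_\rho}(A)\le W_{Q_1}(u).$$
Lemma 2 gives $r_{\rho'}(Y)\preceq r_\rho(Y)$. ∎

### A.3 Proof of Theorem 2

Write $L=L(\rho)$. Partition $(0,1)$ into consecutive cells of lengths $\mu(y)$, ordered from worst to best. A reward becomes a function $q$ that is constant on cells, and its risk is
$$J(q)=2\iint_{v<w}\ell_\rho(q(w)-q(v))\,dv\,dw .$$
Let $q$ represent $r_\rho$. It has integral zero, and $|q|\le L/2$ by Theorem 1.

For $M\in[-L,L]$ and $M_0\in[0,L]$,
$$\ell_\rho(M)\ge\varphi(M)+\rho M\ge\ell_\rho(M_0)+(\sigma(M_0)-1+\rho)(M-M_0)+\tfrac12\sigma'(L)(M-M_0)^2 .$$
Apply this with $M=q(w)-q(v)$ and $M_0=Q_\rho(w)-Q_\rho(v)$, and put $D=q-Q_\rho$. By (8), the linear term contributes
$$2\int_0^1D(w)\big[s_{Q_\rho}(w)-(1-\rho)w-\rho(1-w)\big]\,dw=0 .$$
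Since $\int D=0$, the quadratic term gives $J(q)\ge J(Q_\rho)+\sigma'(L)\|D\|_2^2$.

Let $\bar Q$ be the cellwise average of $Q_\rho$. The oscillations of $Q_\rho$ on the cells sum to $L$, so $\|\bar Q-Q_\rho\|_1\le L\max\mu$. By optimality of $q$ and the Lipschitz property,
$$J(q)\le J(\bar Q)\le J(Q_\rho)+2L\max\mu .$$
Combining the two bounds with $\mathcal W_2\le\|D\|_2$ proves the inequality. Since $f_\rho$ is positive on $[-L/2,L/2]$, convergence in law forces $\liminf\operatorname{osc}r_\rho\ge L$. Theorem 1 gives the matching upper bound. ∎

### A.4 Proof of Corollary 1

Let $A$ be an upper level set, and write each edge of $\partial A$ as $jk$ with $j\in A$. We have
$$\sum_{jk\in\partial A}\sigma(r_k-r_j)\ge\rho|\partial A|\ge a\rho|A||A^c| .$$
The first inequality follows from Lemma 1 in case (a), and from summing the likelihood equations over $A$ in case (b). Adding the non-edges of $A\times A^c$ only increases the left side. For uniform $\mu$, this gives $W_r(A)\le(1-a\rho)\mu(A)\mu(A^c)$, and Lemma 3 applies.

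On complete graphs $a=1$, and sharpness in case (a) is Theorem 2. In case (b), take $b_j=(1-2\rho)(2j-n-1)$. This is $1-2\rho$ times the win-minus-loss vector of a transitive tournament, so it satisfies the cut hypothesis. The likelihood equations are then the optimality conditions for the loss $\varphi(t)+\rho t$ under a fixed ranking. The argument of Appendix A.3 applies to this loss, with Lemma 3 supplying $|q|\le L/2$. ∎

### A.5 Proof of Theorem 3

**Upper bound.** First let $\mathcal U^\omega$ be positive. Modulo a constant for each prompt, (3) is strictly convex and coercive, so it has a unique minimizer. By the minimax theorem, this minimizer also minimizes the mixture risk for some fixed $\boldsymbol\omega\in\mathcal U^\omega$.

Fix a training prompt $x$, drop it from the notation, and put $a_g=\omega_gP_g^X(x)$. Let $W_r^g$ and $V_g$ denote $W_r$ and $V$ for group $g$. Differentiating along $\mathbf 1_A$ as in Lemma 1 gives, for every upper level set $A$,
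$$\sum_ga_gW_r^g(A)=\sum_ga_g(1-\rho_g)V_g(A)\le\sum_ga_g(1-\rho_g)\mu_g(A)\mu_g(A^c).\tag{9}$$
If the laws $\mu_g$ coincide, Lemma 3 applies with radius $\min_g\rho_g$. This gives the improved bound.

In general, let $t_0<\dots<t_k$ be the values of $r$, and put $A_i=\{r\ge t_i\}$ for $1\le i\le k$. By (9), each $i$ can be assigned a group $g(i)$ such that
$$W_r^{g(i)}(A_i)\le(1-\rho_{g(i)})\,\mu_{g(i)}(A_i)\,\mu_{g(i)}(A_i^c).$$
Define
$$r_g=\sum_{i:\,g(i)=g}(t_i-t_{i-1})\mathbf 1_{A_i}.$$
The upper level sets of $r_g$ are exactly the sets $A_i$ assigned to $g$. Across any of them, $r_g(y)-r_g(y')\le r(y)-r(y')$, so $W^g_{r_g}(A_i)\le W^g_r(A_i)$. Lemma 3 gives $\operatorname{osc}r_g\le L(\rho_g)$. The bound follows because $\operatorname{osc}r=\sum_g\operatorname{osc}r_g$.

For general $\mathcal U^\omega$, apply this to the positive set $(1-\varepsilon)\mathcal U^\omega+\varepsilon\boldsymbol\alpha$. The centered minimizers are uniformly bounded, and any limit point as $\varepsilon\to0$ minimizes (3).

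**Sharpness.** Use one prompt. By Theorem 2, choose for each $g$ an instance whose optimal reward has oscillation arbitrarily close to $L(\rho_g)$. Join their response sets in a chain, identifying a highest-reward response of instance $g$ with a lowest-reward response of instance $g+1$.

Up to a constant, exactly one reward on the union minimizes all group risks at once. It is the unique minimizer of (3) for every positive $\mathcal U^\omega$, and its oscillation is the sum of the individual oscillations.

To obtain full support, set $p_g=1/2$ on new pairs and mix each $\mu_g$ with a vanishing uniform component. The convex objectives converge locally uniformly to one with a unique centered minimizer, so their centered minimizers converge to it. ∎

### A.6 Proof of Proposition 2

The reference policy has value $\log2$. Taking $\boldsymbol\delta=0$ shows that (4) is at least $\rho\,\mathbb E|M|$, which proves the first claim.

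For the second, let $\mathcal Y=\{0,\dots,k\}$, with larger indices preferred, and put $b=1/(4\rho)-1\in(0,k)$. Choose distinct embeddings $\boldsymbol h_0,\dots,\boldsymbol h_k$ within distance $\eta$ of one another. For $j\ge1$, prompt $\boldsymbol h_j$ has probability $1/(k+b)$ and draws responses uniformly from $\{j-1,j\}$. Prompt $\boldsymbol h_0$ has probability $b/(k+b)$ and draws uniformly from $\{0,k\}$.

A reward that ignores the prompt and has consecutive gaps $d_1,\dots,d_k$ has value
$$J(\boldsymbol d)=\frac{\log2}2+\frac1{2(k+b)}\Big[\sum_j\ell_\rho(d_j)+b\,\ell_\rho\Big(\sum_jd_j\Big)\Big].$$
This function is coercive, strictly convex and symmetric, so its minimizer has all gaps equal to some $d^\star$. The right derivative of $k\ell_\rho(d)+b\ell_\rho(kd)$ is at most $k(1/4-\sigma(-d))$, which is negative for $d<\log3$. Thus $d^\star\ge\log3>1$.

Let $r$ be an $\varepsilon$-minimizer of (4), so its value is at most $\min J+\varepsilon$. The adversary can move every example to any fixed $\boldsymbol h_i$ at cost at most $\gamma\eta^2/2$. Hence the gaps $\boldsymbol d^{(i)}$ of $r(\boldsymbol h_i,\cdot)$ satisfy
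$$J(\boldsymbol d^{(i)})\le\min J+\varepsilon+\gamma\eta^2/2 .$$
For small $\varepsilon$ and $\eta$, all gaps at all training prompts therefore exceed one. The pair $(k,0)$ at $\boldsymbol h_0$ has margin at least $k$, and
$$\mathbb E|M|\ge\frac{k+bk}{2(k+b)}\ge\frac{1+b}4=\frac1{16\rho}.\qquad∎$$

### A.7 Proof of Theorem 4

Constants $c,C>0$ depend only on $K$ and may change from line to line. Shift the minimizer $r$ so that zero is a median of $\xi=r(Y)$. Put $\bar F(s)=\Pr(\xi>s)$ and $M=r(Y^+)-r(Y^-)$.

Conditionally on the ranking, represent $r$ by a step function $q$ as in Appendix A.3. This function need not be monotone. The positions $v<w$ of the worst and best candidates have density $K(K-1)(w-v)^{K-2}$, and $M=q(w)-q(v)$.

**Step 1: two basic inequalities.** If $\mu(A)\le1/2$, the cells outside $A$ have total length at least $1/2$. Therefore
$$\Pr(\text{exactly one of }Y^\pm\text{ lies in }A)\ge K(K-1)\mu(A)\cdot2\int_0^{1/4}t^{K-2}dt=c\,\mu(A).\tag{10}$$

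For nondecreasing $\psi$, put $\Psi=|\psi(r(Y^+))-\psi(r(Y^-))|$. The perturbation $r+\varepsilon\psi(r)$ preserves ties, so the risk is differentiable at $\varepsilon=0$. Its vanishing derivative gives
$$\mathbb E[\sigma(-M)\Psi;M>0]=\rho\,\mathbb E[\Psi;M>0]+\mathbb E[\sigma(|M|)\Psi;M<0].$$
Since $\sigma(|M|)\ge1/2\ge\rho+1/4$,
$$\rho\,\mathbb E\Psi+\tfrac14\mathbb E[\Psi;M<0]\le\mathbb E[e^{-M}\Psi;M>0].\tag{11}$$

**Step 2: charging near-ties to inversions.** Let $T=16\cdot3^{K-1}$ and $a=1/(KT)$, and define $f(s)=\mathbb Ee^{-a|\xi-s|}$. Fix $s$ and take $\psi'(x)=e^{-|x-s|/T}$. We claim that
$$\mathbb E[e^{-M}\Psi;M>0]\le\tfrac14\mathbb E[\Psi;M<0]+Cf(s)^K.\tag{12}$$
It suffices to prove this for each fixed ranking. For $M>0$, the inequalities $\psi'(x)\le e^{|x-x'|/T}\psi'(x')$ and $Me^{-M/2}\le1$ give
$$e^{-M}\Psi\le e^{-M/T}\min\{\psi'(q(v)),\psi'(q(w))\}.\tag{13}$$

Consider a pair $v<w$ with $M>0$. Call it *high* if $q>q(w)+T$ on at least a third of $(v,w)$. Call it *low* if $q<q(v)-T$ on at least a third of $(v,w)$. Call it *flat* if it is neither.

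*High pairs.* Fix $w$, and let $\tau$ be the supremum of $w-v$ over high pairs $(v,w)$, or zero if there are none. By (13), integrating over $v$ shows that these pairs contribute at most $K\tau^{K-1}\psi'(q(w))$.

The set $\{z<w:q(z)>q(w)+T\}$ has measure at least $\tau/3$. The pair density therefore integrates to at least $K(\tau/3)^{K-1}$ over this set. Each such pair $(z,w)$ has negative margin and
$$\Psi\ge\psi'(q(w))\int_0^Te^{-x/T}dx\ge\tfrac T2\psi'(q(w)).$$
After integration over $w$, high pairs contribute at most $(2\cdot3^{K-1}/T)\,\mathbb E[\Psi;M<0]=\frac18\mathbb E[\Psi;M<0]$.

*Low pairs.* Fixing $v$ and using the pairs $(v,z)$ gives the same bound.

*Flat pairs.* Here $w-v\le3\Pr(q(v)-T\le\xi\le q(w)+T)$. Let $\xi_1,\dots,\xi_K$ be independent copies of $\xi$. By (13), flat pairs contribute at most
$$C\,\mathbb E\Big[e^{-(\xi_1-\xi_2+|\xi_1-s|)/T};\ \xi_1>\xi_2,\ \ \xi_3,\dots,\xi_K\in[\xi_2-T,\xi_1+T]\Big].$$
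On this event, $|\xi_i-s|\le|\xi_1-s|+\xi_1-\xi_2+T$ for every $i$. The integrand is thus at most $e\prod_ie^{-a|\xi_i-s|}$, whose expectation is $ef(s)^K$. This proves (12).

Together, (11) and (12) give $\rho\,\mathbb E\Psi\le Cf(s)^K$. Moreover,
$$\mathbb E\Psi=\int\psi'(t)\Pr(\text{exactly one of }Y^\pm\text{ lies in }\{r>t\})\,dt .$$
For $s\ge1$, restrict this integral to $[s-1,s]$ and use (10). We obtain
$$f(s)\ge c\,(\rho\bar F(s))^{1/K},\qquad s\ge1.\tag{14}$$

**Step 3: bounding the maximum.** We may assume $\max r>0$. Then $A=\{r=\max r\}$ has mass at most $1/2$. Apply (10) and (11) with $\psi(x)=\mathbf 1[x\ge\max r]$. The pair density is at most $K(K-1)$, so cancelling $\mu(A)$ gives
$$\mathbb Ee^{\xi-\max r}\ge c_1\rho\tag{15}$$
for some $c_1\in(0,1]$ depending only on $K$.

Let $N=\lceil\log_2(2/(c_1\rho))\rceil$ and $B=(N\log2)/a$. For $1\le j\le N$, consider the interval
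$$I_j=\{s\ge1:2^{-j-1}<\bar F(s)\le2^{-j}\}.$$
If it is nonempty, let $s_j$ be its left endpoint. Splitting according to whether $\xi>s_j$ gives
$$\int_{s_j+B}^\infty f(s)\,ds\le\frac{2\cdot2^{-j}+e^{-aB}}a\le\frac{3\cdot2^{-j}}a .$$
Comparison with (14) yields $|I_j|\le B+C\rho^{-1/K}2^{-j(1-1/K)}$. Since $NB\le C\log^2(1/\rho)$,
$$s_0:=1+\sum_{j=1}^N|I_j|\le C\rho^{-1/K},\qquad\bar F(s_0)\le2^{-N}\le c_1\rho/2 .$$
By (15), $c_1\rho\le\bar F(s_0)+e^{s_0-\max r}$. Hence $\max r\le s_0+\log(2/(c_1\rho))\le C\rho^{-1/K}$. Reversing all rankings gives the same bound for $-\min r$, which proves the upper bound.

**Step 4: the lower bound.** Take a single ranking and uniform $\mu$ on $n=\lceil\rho^{-1/K}\rceil$ responses. The test reward $r(i)=i$ has $0\le M\le n$ and $M\ge n(w-v)-1$. Using $\varphi(M)\le e^{-M}$,
$$\min\mathcal R_\rho\le eK!\,n^{1-K}+\rho n\le C\rho^{1-1/K}.$$

Let $q$ represent the minimizer, and put $D=1+\operatorname{osc}q$. For $0<t\le1/(2D)$,
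$$\frac1{1-t}\int_0^{1-t}\big(q(v+t)-q(v)\big)\,dv=\frac{\int_{1-t}^1q-\int_0^tq}{1-t}\le2tD\le1 .$$
Since $\varphi$ is convex and decreasing, Jensen's inequality gives $\int_0^{1-t}\varphi(q(v+t)-q(v))\,dv\ge\varphi(1)/2$. Integrating against $K(K-1)t^{K-2}\,dt$ yields
$$\min\mathcal R_\rho\ge\tfrac12\varphi(1)K(2D)^{1-K}.$$
Comparing the two bounds gives $D\ge c\rho^{-1/K}$. ∎

## B Limitations

First, the TPO results concern population minimizers over unrestricted policies. They do not cover log-linear classes, general finite samples or early stopping, and we report no experiments. Second, Theorem 4 is tight only up to constants depending on $K$, and it does not model the filtering of pairs with small score differences. Third, the convergence bound in Theorem 2 has a large constant when $\rho$ is small. The case $K=2$ of Theorem 4 shows that $\lceil\rho^{-1/2}\rceil$ responses already produce margins of the extremal order.
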